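# UNIFORM POSTERIOR ROBUSTNESS WITH NONPARAMETRIC PRIORS: THE SAMPLE SIZE FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sample size be fixed in advance so that different nonparametric priors give nearly the same predictions, whatever the data turn out to be? We answer this for univariate normal location mixtures with known variance and a mixing distribution on a fixed compact interval. Nothing is assumed about the data.

Consider a contamination class around a Dirichlet process whose base measure dominates a multiple of Lebesgue measure and has atoms at both endpoints. The sample size needed to keep the range of every predictive probability for the next observation below $c$, for all data, is
$$c^{-2-(4\log 2+o(1))/\log\log(1/c)}\qquad(c\to0).$$
The same size suffices for the class of Dirichlet processes with base densities between fixed positive bounds.

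The result rests on a sharp deterministic inequality. In this model, for every sample, a mixture whose average log likelihood is within $\varepsilon$ of the maximum is within squared Hellinger distance $\varepsilon^{1-(\log4+o(1))/\log\log(1/\varepsilon)}$ of the maximizer, and $\log 4$ cannot be reduced. This also gives a nearly parametric Hellinger rate under iid sampling from any distribution with a finite mean. In two or more dimensions, the worst case range over a contamination class does not tend to zero.

**Key words:** Uniform robustness, Sample size, Dirichlet process, Nonparametric maximum likelihood, Misspecification.

**AMS Classification:** 62F15, 62G35, 62G20.

## 1 Introduction

### 1.1 The general goal

DasGupta and Mukhopadhyay (1992) asked whether the choice of sample size alone can guarantee posterior robustness. They called the guarantee *subuniform* if it covers the likely data and *uniform* if it covers all data. Their results concern parametric models with a simple sufficient statistic, and they named semiparametric and nonparametric priors as the next problem. We study the uniform question for the model
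$$p_G(x)=\int\phi(x-\theta)\,dG(\theta),\qquad G\text{ a probability measure on } I=[-M,M].\tag{1}$$
Here $\phi$ is the standard normal density and $M>0$ is fixed.

For a class $\Gamma$ of priors on $G$, let
$$\mathcal R_n(\Gamma)=\sup_{x\in\mathbb R^n}\ \sup_{B}\Big[\sup_{\pi\in\Gamma}P_\pi(X_{n+1}\in B\mid x)-\inf_{\pi\in\Gamma}P_\pi(X_{n+1}\in B\mid x)\Big],\tag{2}$$
where $B$ ranges over the Borel sets. Let $n_0(c)$ be the least integer such that $\mathcal R_n(\Gamma)\le c$ for all $n\ge n_0(c)$. For the contamination classes described in the abstract, we prove
$$n_0(c)=c^{-2-(4\log2+o(1))/\log\log(1/c)}.\tag{3}$$

Throughout, $\ell(G)=\sum_i\log p_G(x_i)$, and $\hat G$ is a maximizer of $\ell$ in the model (1). We write $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1\le h(p,q)$.

### 1.2 An illustrative example

Suppose every observation equals $0$. The likelihood then sees the unknown density at a single point, and one might expect the prior to govern everything else. But $\hat G=\delta_0$, and $\ell(G)\ge\ell(\hat G)-n\varepsilon$ implies $\int(1-e^{-\theta^2/2})\,dG\le\varepsilon$. By convexity,
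$$h^2(p_G,p_{\hat G})\le 2\int(1-e^{-\theta^2/8})\,dG\le2\varepsilon .$$
So the whole density is determined. If $I$ were replaced by its two endpoints, the same data would give a flat likelihood, and the prior would never be forgotten.

Thus there are two ways for a sample to determine the density. A rich sample sees it at many points. A poor sample forces every good $G$ to sit near a few atoms. We must show that on an interval these two effects always suffice together, even when some observations are arbitrarily remote.

### 1.3 Overview

The closest earlier results are of four kinds.

a. *Bounds for all data.* Besides DasGupta and Mukhopadhyay (1992), Diaconis and Freedman (1990) proved posterior concentration for all multinomial samples. These results are finite dimensional.

b. *Data drawn from the model.* Ghosal and van der Vaart (2001) obtained the rate $n^{-1/2}$, up to logarithms, for Dirichlet mixtures and for maximum likelihood. Chen and Wu (2026) found the exact minimax Hellinger rate. Ghosh, Guntuboyina, Mukherjee and Tran (2026) showed that, with high probability, all near maximizers of the likelihood are close to the true density.

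c. *Data drawn from outside the model.* Kleijn and van der Vaart (2006) obtained a nearly parametric rate in a Hellinger semimetric weighted by the sampling distribution. That semimetric gives little weight to regions where data are scarce, and none to regions where they are absent.

d. *Uniqueness.* The univariate maximum likelihood estimate is unique (Lindsay (1983), Lindsay and Roeder (1993)). Polyanskiy and Sellke (2025) pointed out that uniqueness supplies no rate for near maximizers. They proved local strong concavity for generic data, with constants depending on the data.

Problem (2) calls for a quantitative form of uniqueness in which nothing depends on the data. Theorem 2 provides one, and Theorem 3 shows that its exponent is sharp to second order.

### 1.4 Outline

Section 2 proves an inequality for exponential sums. Section 3 applies it to the likelihood and constructs least favorable data. Section 4 treats priors, proves (3), and considers misspecification. Section 5 shows what fails in higher dimensions and for unbounded means. Section 6 is a summary.

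## 2 Exponential sums

**Theorem 1** *Let $Z\ge2$, and let $K$ be an integer with $1\le K\le Z^2$. Let $\gamma$ be a positive measure on $[-Z/2,Z/2]$ such that*
$$\tfrac12\, j!\le\min\Big\{\int P^2d\gamma:\ P\text{ monic of degree }j\Big\}\le j!,\qquad 0\le j\le K+1.\tag{4}$$
*Let $\kappa$ be a finitely supported positive measure on $\mathbb R$ such that*
$$E(\theta):=\int e^{\theta x}\,d(\gamma-\kappa)(x)\ge (2M)^{2K+4}/K!\qquad\text{for all }\theta\in I.\tag{5}$$
*Then for every finite signed measure $\sigma$ on $I$, the function $f(x)=\int e^{\theta x}d\sigma(\theta)$ satisfies*
$$\Big(\int f^2d\gamma\Big)^{1/2}\le 2^Ke^{CZ}\Big[\Big(\int f^2e^{-M|x|}d\kappa\Big)^{1/2}+\int\sqrt E\,d|\sigma|\Big],\tag{6}$$
*where $C$ depends only on $M$.*

**Discussion.** In the application, $\gamma$ is a truncated normal distribution and $\kappa$ is a reweighted empirical distribution. The two terms in (6) are the two effects of subsection 1.2. The proof tests $\gamma-\kappa$ against exponential sums with prescribed zeros, as in the Markov–Krein theory of moments (Karlin and Studden (1966)). The nodes are weighted Fekete points, a standard device in potential theory (Saff and Totik (1997)).

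In sections 2 and 3, $a\lesssim b$ means $a\le e^{CZ}b$ with $C$ depending only on $M$, and $a\asymp b$ means $a\lesssim b\lesssim a$. This notation absorbs fixed powers of $K$ and $Z$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$. A polynomial is called *central* if it is monic and all its zeros lie in $[-Z,Z]$.

For a list $t=(t_0,\dots,t_N)$ of points of $I$, let $[t]$ denote the divided difference in $\theta$. With $(\xi_0,\dots,\xi_N)$ uniform on the simplex, put
$$B_t(x)=\mathbb E\exp\Big(x\sum_j \xi_jt_j\Big).$$
The Hermite–Genocchi formula states that $[t]e^{\theta x}=x^NB_t(x)/N!$. Clearly $B_t\asymp1$ on $[-Z,Z]$, and $B_t(x)$ increases in each $t_j$ when $x\ge0$.

Two lemmas are needed. The first has a mirror image for $x\le0$.

**Lemma 1** *Let $t$ have $m\geq1$ entries, let $t^*=\max t$, and let $x\ge0$.*

a. *If $y\le t^*$, then $\ 1\le\{1+(t^*-y)x\}\,B_{t,y}(x)/B_t(x)\le2m$.*

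b. *$B_{t,t,M}(x)\le4^me^{-Mx}B_{t,M}(x)^2$.*

**Proof:** Put $s=(t^*-y)x$, and let $\xi_*$ be the weight of $t^*$. By continuity we may assume $s>0$. The recursion for divided differences gives
$$B_{t,y}/B_t=m\,\tilde{\mathbb E}(1-e^{-s\xi_*})/s,$$
where $\tilde{\mathbb E}$ is expectation after tilting by $\exp(x\sum\xi_jt_j)$. Exchanging two coordinates shows that $\tilde{\mathbb E}\xi_*\ge\tilde{\mathbb E}\xi_j$ for each $j$, so $\tilde{\mathbb E}\xi_*\ge1/m$. Part a now follows from
$$\xi_*(1-e^{-s})\le1-e^{-s\xi_*}\le1-e^{-s},\qquad 1\le(1+s)(1-e^{-s})/s\le2.$$

For part b, write
$$B_{t,M}(x)=m!\,e^{Mx}\int_{u\ge0,\ \sum u_j\le1}e^{-x\sum(M-t_j)u_j}\,du .$$
The corresponding simplex in $\mathbb R^{2m}$ lies in the product of two such simplices, and $\binom{2m}m\le4^m$. ∎

**Lemma 2** *Let $t$ have $N+1$ entries, none occurring more than twice, and let $R$ be central of degree $N$. There are smooth functions $r$ and $b$ such that*
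$$R(x)\,b(x)=N!\,[t]\{r(\theta)e^{\theta x}\},\qquad x\in\mathbb R,\tag{7}$$
*with $b\asymp B_t$ on all of $\mathbb R$, $r\asymp1$ at every node, and $|r'|\lesssim1$ at every double node.*

**Proof:** Let $\Delta$ be the Vandermonde product. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, for $u,v\in\mathbb R^N$ and a Haar distributed unitary matrix $U$,
$$J_N(u,v):=\mathbb E\exp\operatorname{tr}\{U^*\operatorname{diag}(u)\,U\operatorname{diag}(v)\}=\Big(\prod_{j<N}j!\Big)\frac{\det(e^{u_iv_j})}{\Delta(u)\Delta(v)} .$$
We set $J_0=1$. The first expression shows that
$$|\log J_N(u,v)-\log J_N(u',v)|\le\|u-u'\|_1\|v\|_\infty.$$

Suppose first that $t_0<\dots<t_N$. Let $z$ be the list of zeros of $R$, and let $t^{(j)}$ be $t$ without $t_j$. Expanding the determinant along the column containing $x$ gives
$$R(x)J_{N+1}(t,(z,x))=N!\sum_j\frac{J_N(t^{(j)},z)\,e^{t_jx}}{\prod_{i\ne j}(t_j-t_i)} .$$
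By continuity this also holds when $z$ has repetitions. Dividing by $J_N(t^{(0)},z)$ gives (7), with $r(t_0)=1$ and $|\log r(t_i)-\log r(t_j)|\le Z|t_i-t_j|$.

To estimate $b$, let $s$ be the ordered spectrum of the leading $N\times N$ block of $U^*\operatorname{diag}(t)U$. The last diagonal entry of this matrix is $\sum\xi_jt_j$, with $\xi$ uniform on the simplex. Unitary invariance of the block gives
$$J_{N+1}(t,(z,x))=\mathbb E\big[e^{x\sum\xi_jt_j}J_N(s,z)\big].$$
By interlacing, $\|s-t^{(0)}\|_1\le2M$. Hence $e^{-2MZ}\le b/B_t\le e^{2MZ}$.

Finally, let pairs of nodes coalesce. The difference quotients of $r$ are bounded by $Ze^{2MZ}$, so we may pass to the limit along a subsequence. ∎

Recall that a nonzero real exponential sum with $N+1$ distinct real exponents has at most $N$ real zeros, counted with multiplicity. So, for distinct nodes, every sum with exponents $t$ that has the zeros of $R$ is a multiple of (7).

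**Proof of Theorem 1:** By approximation we may assume that $\sigma=\sum_y\sigma_y\delta_y$ is finitely supported. By homogeneity we may assume that the bracket in (6) is at most $1$. Let $\eta=e^{-C_1Z}$, where $C_1=C_1(M)$ is sufficiently large. The constants implicit in $\lesssim$ will not depend on $C_1$.

*Step 1. Choice of exponents.* Put $\omega(\theta)=M^2-\theta^2$, $c_j=(2j)!/j!$, $V_0=1$, and
$$V_j=\max_{\theta_1,\dots,\theta_j\in I}\ \Delta(\theta_1,\dots,\theta_j)^2\prod_{i\le j}\frac{\omega(\theta_i)^2}{E(\theta_i)} .$$
Let $k$ be the least $j\ge0$ with $V_{j+1}/V_j\le c_j/\eta^2$. Since $V_{K+1}/V_K\le(2M)^{2K+4}/\min E\le K!$, we have $k\le K$.

Let $\vartheta=(\theta_1,\dots,\theta_k)$ attain $V_k$. These points are distinct and interior to $I$. Define
$$\Pi(\theta)=\prod_j(\theta-\theta_j),\qquad u(y)=\frac{\sqrt{c_kE(y)}}{|\Pi(y)|},\qquad \nu_j=\frac{\sqrt{c_kE(\theta_j)}}{\omega(\theta_j)|\Pi'(\theta_j)|}.$$
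Compare $\vartheta$ with the lists obtained by adding $y$, by deleting $\theta_j$, and by replacing $\theta_j$ with $y$. Since $c_k/c_{k-1}\le 4k$, we get, for interior $y\notin\vartheta$,
$$u(y)\ge\eta\,\omega(y),\qquad \nu_j^2\le4k\eta^2,\qquad \nu_j\le|y-\theta_j|\,u(y)/\omega(y).\tag{8}$$
The last inequality says that $c_kE(\theta)(\theta-\theta_j)^2/(\omega\Pi)^2(\theta)$ has its minimum value $\nu_j^2$ at $\theta_j$. Its derivative therefore vanishes there.

Put
$$U_1=B_{\vartheta,M,-M},\quad U_2=B_{\vartheta,\vartheta,M,-M},\quad w=(1+|x|)U_2,\quad d_y=(1+M|x|-yx)^{-1}.$$
Lemma 1 gives, on all of $\mathbb R$,
$$\begin{gathered}B_{\vartheta,M,-M,y}\asymp U_1d_y,\qquad B_{\vartheta,\vartheta,M,-M,y}\asymp U_2d_y,\qquad w\lesssim B_{\vartheta,\vartheta,M}+B_{\vartheta,\vartheta,-M},\\ B_\vartheta\lesssim(1+|x|)U_1\ \ (k\ge1),\qquad (U_2/U_1)^2\lesssim4^ke^{-M|x|}w .\end{gathered}\tag{9}$$
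The first line is part a. For the second line, take $x\ge0$ and $t=(\vartheta,-M)$. Then
$$B_\vartheta\le B_{\vartheta,\max\vartheta}\le B_{\vartheta,M}\le(1+2Mx)U_1,$$
$$U_2\le(1+2Mx)B_{t,t,M}\le(1+2Mx)4^{k+1}e^{-Mx}U_1^2.$$

*Step 2. A test identity.* Let $Y$ be one of the polynomials
$$\theta-M,\qquad\theta+M,\qquad\theta^2-M^2,\qquad Y_y=(\theta^2-M^2)(\theta-y),$$
where $y\notin\vartheta$ is interior. Apply Lemma 2 with $t$ the list of zeros of $\Pi^2Y$, and integrate (7) against $\gamma-\kappa$. Using the vanishing derivatives from Step 1, we obtain, for each central $R$ of degree $N=2k+\deg Y-1$,
$$\frac{c_k}{N!}\int Rb\,d(\gamma-\kappa)=\sum_{a:\,Y(a)=0}\frac{r(a)u(a)^2}{Y'(a)}+\mathcal E,\qquad \mathcal E=\sum_j\nu_j^2\Big(\frac{r\omega^2}Y\Big)'(\theta_j).\tag{10}$$
Here $c_k/N!\asymp1/k!$.

For the first three choices of $Y$, the ratio $\omega^2/Y$ is a polynomial, so $|\mathcal E|\lesssim\eta^2$. For $Y_y$, the inequality $\omega(\theta_j)\le\omega(y)+2M|y-\theta_j|$ and (8) give
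$$|\mathcal E|\lesssim\sum_j\nu_j^2\Big(\frac1{|y-\theta_j|}+\frac{\omega(y)}{|y-\theta_j|^2}\Big)\lesssim\frac{u(y)+u(y)^2}{\omega(y)}.\tag{11}$$

We claim that central polynomials $S$ satisfy
$$\int S^2w\,d\kappa\lesssim\|S\|^2\quad(\deg S=k\text{ or }k-1),\qquad \|S\|^2\lesssim\int_{[-Z,Z]}S^2d\kappa\quad(\deg S=k-1).\tag{12}$$
Indeed, for $Y=\theta\pm M$ the first sum in (10) is positive. Hence
$$\int Rb\,d\kappa\le\int Rb\,d\gamma+e^{CZ}\eta^2k! .$$
If $\deg S=k$, take $R=S^2$ and use (4) and (9). This proves the first bound in degree $k$. Applying it to $(x\pm1)S$ proves it in degree $k-1$.

For the second bound, take $R=(x^2-Z^2)S^2$. Then $-\int Rb\,d\gamma\gtrsim\|S\|^2\ge(k-1)!/2$, which absorbs the error term when $C_1$ is large. Since $R\ge0$ outside $[-Z,Z]$, the bound follows.

*Step 3. Choice of interpolation points.* If $k=0$, put $P=1$ and $f_0=0$. Otherwise let $H$ be the monic orthogonal polynomial of degree $k-1$ for $\gamma$, which is central. Put
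$$v=1+|f|+|H|/\sqrt{k!}.$$
Since $E(0)>0$, the measure $\kappa$ has mass at most $1$. So (4) and (12) give $\int_{[-Z,Z]}v^2d\kappa\lesssim1$.

Choose $z_1,\dots,z_k\in[-Z,Z]$ to maximize $|\Delta(z)|/\prod v(z_i)$. Let $P=\prod(x-z_i)$, and let $L_i$ be the Lagrange polynomials of these points. Maximality gives $v(z_i)|L_i|\le v$ on $[-Z,Z]$. We deduce
$$v(z_i)\|L_i\|\lesssim1,\qquad\|P\|\lesssim\sqrt{k!}.\tag{13}$$
The first bound follows from (12). For the second, the identity $\sum_iH(z_i)/P'(z_i)=1$ shows that $|P'(z_i)|\le k\sqrt{k!}\,v(z_i)$ for some $i$. Also $\|P\|\le2Z|P'(z_i)|\,\|L_i\|$.

Let $f_0$ be the exponential sum with exponents $\vartheta$ that agrees with $f$ at the $z_i$. Lemma 2, with $R=P/(x-z_i)$, gives $|f_0|\lesssim\sum_i v(z_i)|L_i|B_\vartheta$. Define the seminorm
$$\|g\|_*=\frac1{\sqrt{k!}}\int|gP|\,\frac{U_2}{U_1}\,d\kappa .$$
By (12) and (13), $\int P^2w\,d\kappa\lesssim k!$ and $v(z_i)^2\int L_i^2w\,d\kappa\lesssim1$. The second line of (9) and the Cauchy–Schwarz inequality now give
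$$\|f_0\|\lesssim1,\qquad\|f_0\|_*\lesssim1,\qquad\|f\|_*\lesssim2^k.\tag{14}$$

*Step 4. Bounds at an interior point.* Use (10) with $Y=Y_y$ and $R=x^2P^2$. The terms at $\pm M$ are positive, and the term at $y$ is $-r(y)u(y)^2/\omega(y)$. Multiply by $\omega(y)$ and use (8), (9), (11) and (13). This gives
$$(M+y)u(M)^2+(M-y)u(-M)^2+\Lambda(y)\lesssim u(y)/\eta+u(y)^2,\tag{15}$$
where
$$\Lambda(y)=\frac{\omega(y)}{k!}\int x^2P^2U_2d_y\,d\kappa .$$
Since $\omega(y)|x|d_y\le2M$, we also have $\Lambda(y)\lesssim\int P^2w\,d\kappa/k!\lesssim1$. Use (15) when $u(y)\le1$ and this last bound otherwise. In both cases,
$$\Lambda(y)\lesssim u(y)/\eta.\tag{16}$$

*Step 5. Removing the interior exponents.* For $y\notin\vartheta$, put $\mu_y=|\sigma_y\Pi(y)|/\sqrt{k!}$. Since $c_k/k!\le4^k$,
$$\sum_{y\notin\vartheta}\mu_yu(y)\le2^k.\tag{17}$$
For interior $y\notin\vartheta$, apply Lemma 2 with $t=(\vartheta,M,-M,y)$ and $R=x^2P$. Let $F_y$ be the multiple of (7) in which $e^{yx}$ has coefficient $\sigma_y$. Then
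$$|F_y|\lesssim\mu_y\,\omega(y)\,x^2|P|\,U_1d_y/\sqrt{k!},$$
and the coefficient of $e^{\pm Mx}$ in $F_y$ has modulus $\lesssim\mu_y(M\pm y)\sqrt{k!}/|\Pi(\pm M)|$. Put $f_1=\sum F_y$. By (8), (13), (16) and (17),
$$\|f_1\|+\|f_1\|_*\lesssim2^k/\eta.\tag{18}$$

The remainder $g=f-f_0-f_1$ has exponents in $(\vartheta,M,-M)$ and vanishes at the $z_i$. Let $Pb_\pm$ be the function (7) for $t=(\vartheta,\pm M)$ and $R=P$. Match the coefficients of $e^{\pm Mx}$. What is left has $k$ exponents and $k$ zeros, so it vanishes. Therefore
$$g=P\psi/\sqrt{k!},\qquad\psi=m_+b_++m_-b_-,\qquad|m_\pm|\lesssim\sum_{y\notin\vartheta}\mu_y(M\pm y),\tag{19}$$
where the sum now includes the endpoints. Put $m=\max|m_\pm|$. Then $\|g\|\lesssim m$ and $\|g\|_*\lesssim2^k/\eta$.

*Step 6. The endpoints.* Suppose $m\ge2^k/\eta^3$. We will show that $\|g\|_*\gtrsim m$.

First note that
$$|m_\pm|\asymp m\quad\text{implies}\quad u(\pm M)^2\lesssim\eta^2.\tag{20}$$
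For the plus sign, (17) and (19) give a point $y>-M$, not in $\vartheta$, with $u(y)\lesssim\eta^3(M+y)$. If $y=M$ we are done. Otherwise, divide (15) by $M+y$. The minus sign is symmetric.

By reflection and a change of sign, assume $m_+b_+(0)\ge|m_-|b_-(0)$. Then $m_+\asymp m$ and $\psi(0)\ge0$. For $z\in[-Z,0]$, let
$$\psi_z=m_+\Big(b_+-\frac{b_+(z)}{b_-(z)}\,b_-\Big).$$
The sum $P\psi_z$ has the zeros of $(x-z)P$. It is therefore a multiple of the corresponding function (7) with $t=(\vartheta,M,-M)$. Comparing coefficients of $e^{Mx}$ shows that the multiple is positive and that
$$\psi_z(x)/(x-z)\asymp m\,U_1(x)\qquad\text{on }\mathbb R.\tag{21}$$

*Case 1: $\psi(-Z)>0$.* Then $\psi-\psi_{-Z}$ is a positive multiple of $b_-$. Hence $|\psi|\gtrsim m(x+Z)_+U_1$.

Use (10) with $Y=\theta^2-M^2$ and $R=(x+Z)P^2$. The term at $-M$ is negative, so by (20) the right side is at most $e^{CZ}\eta^2$. By (4), $\int Rb\,d\gamma\gtrsim k!$. For large $C_1$ it follows that $\int(x+Z)_+P^2U_2\,d\kappa\gtrsim k!$. Thus $\|g\|_*\gtrsim m$.

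*Case 2: $\psi(z)=0$ for some $z\in[-Z,0]$.* Then $\psi=\psi_z$ and $|m_-|\asymp m$, so (20) applies at both endpoints.

Choose $y\in I$ at distance at least $M/(k+1)$ from $\vartheta$ and from $\pm M$. Use (10) with $Y=Y_y$ and $R=(x-z)^2P^2$. The term at $y$ is negative, and the first inequality in (11) gives $|\mathcal E|\lesssim\eta^2$. So the right side is again at most $e^{CZ}\eta^2$. As before, (4) gives $\int Rb\,d\kappa\gtrsim k!$.

Now $b\lesssim U_2/(1+|x|)$ and $|x-z|\lesssim1+|x|$. Hence $\int|x-z|P^2U_2\,d\kappa\gtrsim k!$, and (21) gives $\|g\|_*\gtrsim m$.

We have shown that either $m<2^k/\eta^3$ or $m\lesssim\|g\|_*\lesssim2^k/\eta$. Together with (14) and (18), this gives $\|f\|\lesssim2^k/\eta^3$, which proves (6). ∎

## 3 Normal mixture likelihood

### 3.1 Arbitrary data

**Theorem 2** *In the model (1), for every $n$, every $x\in\mathbb R^n$ and every $G$,*
$$\ell(G)\ge\ell(\hat G)-n\varepsilon\quad\text{implies}\quad h^2(p_G,p_{\hat G})\le\varepsilon^{\,1-(\log4+o(1))/\log\log(1/\varepsilon)}.$$
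*Here $\varepsilon\to0$, and the $o(1)$ term depends only on $\varepsilon$ and $M$.*

**Discussion.** Concavity of the logarithm controls $p_G$ only at the observations. The theorem controls it on the whole line. No separation of atoms or lower bound on their weights is assumed, and the data may have any range.

**Lemma 3** *Let $L=\log(1/\varepsilon)$ and $Z=10\sqrt L$, and let $\gamma$ be the restriction of $\phi(x)dx$ to $[-Z/2,Z/2]$. For small $\varepsilon$, all $j\le2L/\log L$ and all $\theta\in I$,*
$$\int_{|x|>Z/2}(2x)^{2j}\phi(x)\,dx\le\varepsilon^4,\qquad T(\theta):=\int_{|x|>Z/2}\phi(x-\theta)\,dx\le\varepsilon^4 .$$
*Moreover, the inequalities (4) hold for these $j$.*

**Proof:** On the region of integration,
$$(2x)^{2j}e^{-x^2/4}\le Z^{2j}e^{-Z^2/16}\le\varepsilon^{17/4-o(1)}.$$
This gives the first bound, and the second is a normal tail bound.

For the full normal distribution, the minimum in (4) is $j!$. The minimizer for $\gamma$ has its zeros in $[-Z/2,Z/2]$, so its square is at most $(2x)^{2j}$ outside that interval. Truncation therefore lowers the minimum by at most $\varepsilon^4$. ∎

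**Proof of Theorem 2:** Write $g_G=p_G/\phi=\int e^{\theta x-\theta^2/2}dG$ and $\hat g=g_{\hat G}$. Put
$$\hat\kappa=\frac1n\sum_i\frac{\delta_{x_i}}{\hat g(x_i)},\qquad D(\theta)=e^{-\theta^2/2}\int e^{\theta x}d\hat\kappa .$$
Then $\int D\,d\hat G=1$. Differentiating $\ell$ at $\hat G$ in the direction of $\delta_\theta$ gives the usual condition $D\le1$ on $I$.

For $\rho>0$ we have $-\log\rho\ge(1-\rho)+(1-\sqrt\rho)^2$. Take $\rho=g_G(x_i)/\hat g(x_i)$ and average over $i$ to get
$$\int(1-D)\,dG+\int(\sqrt{g_G}-\sqrt{\hat g})^2d\hat\kappa\le\varepsilon.\tag{22}$$

Take $Z$ and $\gamma$ from Lemma 3. Put $\kappa=(1-2\varepsilon)\hat\kappa$ and $d\sigma=e^{-\theta^2/2}d(G-\hat G)$, so that $f=g_G-\hat g$. Then
$$\varepsilon\le E=e^{\theta^2/2}\{1-T-(1-2\varepsilon)D\}\le e^{\theta^2/2}(1-D+2\varepsilon).$$
Let $K$ be the least integer with $(2M)^{2K+4}/K!\le\varepsilon$. Then $K\sim L/\log L$, and Theorem 1 applies.

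By (22) and Jensen's inequality, $\int\sqrt E\,d|\sigma|\le\sqrt{3\varepsilon}+\sqrt{2\varepsilon}$. Since $g_G,\hat g\le e^{M|x|}$, (22) also gives $\int f^2e^{-M|x|}d\kappa\le4\varepsilon$. Hence
$$h^2(p_G,p_{\hat G})\le\int\frac{f^2}{\hat g}\,d\gamma+2\varepsilon^4\le4^Ke^{CZ}\varepsilon .$$
Since $Z=o(K)$, the theorem follows. ∎

### 3.2 Least favorable data

**Theorem 3** *In the model (1), for every large $n$ there are data with $\max|x_i|\le5\sqrt{\log n}$ and mixing distributions $G_+,G_-$ such that*
$$\ell(G_\pm)\ge\ell(\hat G)-3,\qquad \mathrm{TV}(p_{G_+},p_{G_-})\ge n^{-1/2+(\log2-o(1))/\log\log n}.$$

**Discussion.** Taking $\varepsilon=3/n$ shows that the constant $\log4$ in Theorem 2 is best possible. In particular, no bound of the form $h^2\le C\varepsilon\log^C(1/\varepsilon)$ holds for all data. The data will sit at the nodes of a quadrature formula. A correction of order $1/\log\log$ in an exponent also occurs in Jung and Gao (2026), in the different problem of comparing $h$ with $\mathrm{TV}$ for normal mixtures.

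**Proof of Theorem 3:** Take $Z$ and $\gamma$ from Lemma 3 with $\varepsilon=1/n$.

*Step 1. A quadrature formula.* Let $1\le k\le2\log n/\log\log n$ and $0<a\le M$. Let $\Pi$ be the monic Chebyshev polynomial of degree $k$ on $[-a,a]$, with zeros $\vartheta$. Thus $|\Pi|\le2(a/2)^k$ on that interval.

The $2k$ functions $e^{\theta_jx}$, $xe^{\theta_jx}$ form a Chebyshev system. For such a system on a compact interval, the integrals under a positive density are reproduced by a positive measure with exactly $k$ atoms. This is the lower principal representation (Karlin and Studden (1966), Chapter II). Let $\kappa=\sum\kappa_i\delta_{z_i}$ be this measure for $\gamma$. Put $P=\prod(x-z_i)$ and $E(\theta)=\int e^{\theta x}d(\gamma-\kappa)$.

The function $E$ has double zeros at $\vartheta$. So Lemma 2, with $t=(\vartheta,\vartheta,y)$ and $y\in I\setminus\vartheta$, gives
$$(2k)!\,r(y)E(y)/\Pi(y)^2=\int Rb\,d(\gamma-\kappa).$$
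Taking $R=P^2$ shows that $E\ge0$ on $I$ and that $(2k)!E/\Pi^2\asymp\|P\|^2$. Taking for $R$ the square of the minimizer in (4) shows that $(2k)!E/\Pi^2\lesssim k!$. Hence, with $C_2$ depending only on $M$,
$$\|P\|^2\lesssim k!,\qquad E\le e^{C_2Z}(a/4)^{2k}/k!\quad\text{on }[-a,a].$$

Now let $k$ be the least integer with $e^{C_2Z}(M/4)^{2k}/k!\le1/n$, and choose $a\le M$ so that
$$e^{C_2Z}(a/4)^{2k}/k!=1/n.\tag{23}$$
Then $k\sim\log n/\log\log n$ and $Z=o(k)$.

The weights are not too small. Apply Lemma 2 to $(\vartheta,\vartheta)$ with one entry deleted, taking $R=\{P/(x-z_i)\}^2$. The quadrature is exact for $Rb$, so $\kappa_iZ^{2k-2}\gtrsim(k-1)!$. Both $Z^{2k-2}$ and $(k-1)!$ are $n^{1+o(1)}$. Therefore $\min\kappa_i\ge n^{-o(1)}$.

*Step 2. Two mixing distributions.* Let $y_0,\dots,y_k$ be the points of $[-a,a]$ at which $|\Pi|=2(a/2)^k$, and let $W=\prod(\theta-y_j)$. The signs of $\Pi(y_j)$ alternate and $[y_0,\dots,y_k]\Pi=1$. Hence $\sum_j1/|W'(y_j)|=\frac12(2/a)^k$.

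Lemma 2, for these nodes and $R=P$, gives $Pb=\int e^{\theta x}d\sigma$, where $\sigma$ has alternating signs and $|\sigma|(I)\lesssim k!(2/a)^k$. Define probability measures by $dG_\pm=e^{\theta^2/2}d\sigma^\pm/s_\pm$, where $s_\pm$ are the normalizing constants, and write $g_\pm=g_{G_\pm}$. Then
$$s_+g_+-s_-g_-=Pb,\qquad s_\pm\lesssim k!(2/a)^k.\tag{24}$$
For every $G$,
$$\int g_G\,d\kappa=1-\int(T+e^{-\theta^2/2}E)\,dG\le1 .$$
For $G_\pm$ this integral is at least $1-2/n$. Since $P$ vanishes on the support of $\kappa$, it follows that $|s_-/s_+-1|\le3/n$. It also follows that the probabilities
$$Q_i=\kappa_ig_\pm(z_i)\Big/\int g_\pm\,d\kappa$$
do not depend on the sign. By Step 1, $\min Q_i\ge n^{-o(1)}$.

*Step 3. The data.* Take $n_i$ copies of $z_i$, where $\sum n_i=n$ and $|n_i-nQ_i|\le1$. Since $\sum\kappa_ig_G(z_i)\le1$, the information inequality gives, for every $G$ and large $n$,
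$$\ell(G)-\ell(G_\pm)\le\sum_in_i\log\frac{n_i}{nQ_i(1-2/n)}\le\sum_i\frac1{nQ_i}-n\log(1-2/n)\le3 .$$

*Step 4. The distance.* We claim that
$$\int|P|\,d\gamma\ge e^{-o(k)}\sqrt{k!}.\tag{25}$$
Expand $P=\sum_ja_j\mathrm{He}_j$ in monic Hermite polynomials. By Lemma 3, $\sum a_j^2j!\lesssim k!$, so $|a_{k-l}|\lesssim k^{l/2}$. Thus the polynomial
$$q(\zeta)=\sum_la_{k-l}\{\zeta/(i\sqrt k)\}^l$$
satisfies $q(0)=1$ and $|q|\le e^{CZ}$ on the unit disc.

Fix $0<\zeta_0<1$. The two constants theorem, applied in the disc slit along $[\zeta_0,1]$, gives a point $\zeta\in[\zeta_0,1]$ with $|q(\zeta)|\ge e^{-C(\zeta_0)Z}$. With $\tau=\sqrt k/\zeta$,
$$\int|P|\phi\ge\Big|\int e^{i\tau x}P\phi\,dx\Big|=e^{-\tau^2/2}\tau^k|q(\zeta)|\ge k^{k/2}e^{-k/(2\zeta_0^2)-C(\zeta_0)Z}.$$
Since $\zeta_0$ is arbitrary, Stirling's formula and Lemma 3 give (25).

Finally, (23), (24) and (25) give
$$\|p_{G_+}-p_{G_-}\|_1\ge\frac1{s_+}\int|P|b\,d\gamma-\frac3n\ge e^{-o(k)}\frac{(a/2)^k}{\sqrt{k!}}-\frac3n=\frac{2^ke^{-o(k)}}{\sqrt n}.\qquad∎$$

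## 4 Nonparametric priors

### 4.1 The sample size

Let $\mathrm{DP}(\alpha)$ denote the Dirichlet process with finite base measure $\alpha$ on $I$. Fix $A\ge1$, and let $\Gamma_A$ consist of all priors of the following two types.

i. $\pi=\mathrm{DP}(\alpha)$, where $\alpha$ has a Lebesgue density between $1/A$ and $A$.

ii. $\pi\ge A^{-1}\mathrm{DP}(\alpha)$, for some $\alpha$ with $\alpha(I)\le A$ and $\alpha\ge A^{-1}(\mathrm{Leb}+\delta_M+\delta_{-M})$.

For $0<\beta<1$, the *contamination class* around a prior $\pi_0$ is
$$\{(1-\beta)\pi_0+\beta\pi':\ \pi'\text{ any prior}\};$$
see Berger and Berliner (1986). If $\pi_0$ is a Dirichlet process with a base measure as in ii, this class is contained in $\Gamma_A$ for large $A$.

**Theorem 4** *Consider the model (1).*

a. *There is a sequence $\rho_n=n^{-1/2+(\log2+o(1))/\log\log n}$, depending only on $M$ and $A$, such that for all large $n$,*
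$$\sup_{x\in\mathbb R^n}\ \sup_{\pi\in\Gamma_A}\ \pi\{h(p_G,p_{\hat G})>\rho_n\mid x\}\le1/n .$$
*Consequently $\mathcal R_n(\Gamma_A)\le2\rho_n+2/n$.*

b. *Every contamination class $\Gamma$ satisfies $\mathcal R_n(\Gamma)\ge n^{-1/2+(\log2-o(1))/\log\log n}$.*

c. *If $\Gamma\subseteq\Gamma_A$ contains a contamination class, then its sample size is given by (3).*

**Discussion.** Part a concerns the whole posterior. One small Hellinger ball, computed without reference to the prior, has posterior probability at least $1-1/n$ under every prior in $\Gamma_A$. The two leading terms of the exponent in (3) do not involve $M$, $A$ or $\beta$.

The next lemma uses the moment matching method of Ghosal and van der Vaart (2001). The new point is that the bound does not depend on the range of the data. Given $x\in\mathbb R^n$, let $J_\pm$ be the subinterval of $I$ with one end at $\pm M$ and length $n^{-2}/(1+\max_ix_i^\pm)$. Here $x_i^\pm$ are the positive and negative parts.

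**Lemma 4** *Suppose $\alpha(I)\le A'$, $\alpha\ge\mathrm{Leb}/A'$ and $\alpha(J_\pm)\ge n^{-3}$. There is $C=C(M,A')$ such that, for $n\ge C$ and every $G^*$,*
$$\mathrm{DP}(\alpha)\{G:\ p_G(x_i)\ge(1-2/n)\,p_{G^*}(x_i)\text{ for all }i\}\ge e^{-C\log^3n}.$$

**Proof:** The functions
$$\lambda_i(\theta)=\frac{\phi(x_i-\theta)}{\phi(x_i-M)+\phi(x_i+M)}=\frac{e^{(M^2-\theta^2)/2+\theta x_i}}{2\cosh Mx_i}$$
are bounded by a constant on the complex square $|\mathrm{Re}\,\theta|,|\mathrm{Im}\,\theta|\le M$. Also $\lambda_i(M)+\lambda_i(-M)=1$.

If $M-n^{-2}\le\theta\le M$, then $\lambda_i(\theta)\le\inf_{J_+}\lambda_i+Cn^{-2}$. For $x_i\ge0$ this follows from the length of $J_+$. For $x_i<0$ it holds because $|\lambda_i'|\le C$ on $[0,M]$. The same is true at $-M$. So assign the mass of $G^*$ in these two end zones to $J_\pm$.

Cut the rest of $I$ into $O(\log n)$ intervals, each no longer than its distance from $\pm M$. On each of them, a Taylor polynomial of degree $O(\log n)$ approximates $\lambda_i$ within $n^{-2}$. By Carathéodory's theorem, we may replace $G^*$ there by $O(\log n)$ atoms with the same moments up to that degree.

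Next divide this middle part of $I$ into equal cells of length between $n^{-4}$ and $2n^{-4}$. By Cauchy's estimate, $\lambda_i$ varies by at most $Cn^{-2}$ on each cell. Keep the cells that contain an atom.

We now have $O(\log^2n)$ disjoint cells $J_j$, including $J_\pm$, and probability weights $w_j$ such that
$$\sum_jw_j\inf_{J_j}\lambda_i\ge\int\lambda_i\,dG^*-Cn^{-2}.$$
Multiply the weights by $1-2/n$, add $1/n$ at each of $J_\pm$, and call the result $w'$. If $G(J_j)\ge w_j'-n^{-3}$ for all $j$, then
$$\int\lambda_i\,dG\ge(1-2/n)\int\lambda_i\,dG^*+1/n-Cn^{-2},$$
so $G$ belongs to the required set.

Adjoin the complement of the cells, with weight $0$. Represent the Dirichlet vector by normalized independent gamma variables. Their shapes lie between $n^{-4}/A'$ and $A'$. Each variable falls in $[w_j'+n^{-4},w_j'+2n^{-4}]$ with probability at least $n^{-C}$. If all of them do, then $G(J_j)\ge w_j'-n^{-3}$ for all $j$. ∎

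**Proof of Theorem 4:** For part **a**, we set aside at most two observations. Let $\tilde\pi$ be the posterior given those observations, and let $\tilde\ell$ be the log likelihood of the others. We will arrange that
$$\tilde\pi\{G:\ \tilde\ell(G)\ge\tilde\ell(\hat G)-3\}\ge e^{-C\log^3n}.\tag{26}$$
For type ii, set nothing aside and apply Lemma 4 with $G^*=\hat G$.

For type i, set aside the largest observation if it is positive, and the smallest if it is negative. Given their latent means, $G$ is a Dirichlet process whose base measure is $\alpha$ plus a unit atom at each of these means (Antoniak (1974)).

Given a single observation $x'>0$, its latent mean has a density within constant factors of $(1+x')e^{(\theta-M)x'}$. If $x'$ is the largest observation, this mean therefore lies in $J_+$ with probability at least $n^{-2}/C$. The case of a single negative observation is symmetric.

Given two observations $x''<0<x'$, the law of the latent means is proportional to
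$$\phi(x'-\theta')\,\phi(x''-\theta'')\,\alpha(d\theta')\,(\alpha+\delta_{\theta'})(d\theta'').$$
The functions $e^{\theta x'}$ and $e^{\theta x''}$ are monotone in opposite directions. By Chebyshev's integral inequality, the diagonal part has at most $C$ times the mass of the product part. So $(\theta',\theta'')\in J_+\times J_-$ with probability at least $n^{-4}/C$.

On a side where nothing was set aside, $\alpha(J_\pm)\ge n^{-2}/A$ already. Thus, with probability at least $n^{-4}/C$, the updated base measure meets the conditions of Lemma 4. This proves (26).

By (26) and Bayes' formula,
$$\pi\{\tilde\ell(G)<\tilde\ell(\hat G)-C'\log^3n\mid x\}\le1/n$$
for a suitable $C'$. Also $\sum_{i\le n}p_G(x_i)/p_{\hat G}(x_i)\le n$ for every $G$, because $D\le1$. With $\log\rho\le\rho-1$, this gives $\max\tilde\ell\le\tilde\ell(\hat G)+2$.

Hence, with posterior probability at least $1-1/n$, both $\tilde\ell(G)$ and $\tilde\ell(\hat G)$ are within $C'\log^3n+2$ of $\max\tilde\ell$. Apply Theorem 2 to the retained observations and use the triangle inequality. This gives the posterior bound. By convexity, every predictive density is then within $\rho_n+1/n$ of $p_{\hat G}$ in total variation.

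For part **b**, suppose $\ell(G_\pm)\ge\ell(\hat G)-t$. Let $\bar p$ be the predictive density under $\pi_0$. Under the prior $(1-\beta)\pi_0+\beta\delta_{G_\pm}$, the predictive density is a mixture of $\bar p$ and $p_{G_\pm}$, with weight at least $\beta e^{-t}$ on the latter. By the triangle inequality,
$$\mathcal R_n(\Gamma)\ge\tfrac12\beta e^{-t}\,\mathrm{TV}(p_{G_+},p_{G_-}).\tag{27}$$
Now use Theorem 3.

For part **c**, parts a and b give
$$\log\frac1{\mathcal R_n(\Gamma)}=\Big(\frac12-\frac{\log2+o(1)}{\log\log n}\Big)\log n .$$
Solving for $n$ gives (3). ∎

### 4.2 Sampling from outside the model

**Corollary 1** *Let $X_1,\dots,X_n$ be iid from any distribution $P_0$ on $\mathbb R$ with a finite mean. Let $G^*$ maximize $\int\log(p_G/\phi)\,dP_0$ in the model (1). For all large $n$, with probability at least $1-1/n$,*
$$h(p_{\hat G},p_{G^*})\le\rho_n\qquad\text{and}\qquad\sup_{\pi\in\Gamma_A}\pi\{h(p_G,p_{G^*})>2\rho_n\mid X\}\le1/n .$$
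*Here $\rho_n$ has the form given in Theorem 4. Neither $\rho_n$ nor the threshold for $n$ depends on $P_0$.*

**Proof:** Since $|\log(p_G/\phi)|\le M|x|+M^2/2$, a maximizer exists by weak compactness. Its first order condition is $\int p_G/p_{G^*}\,dP_0\le1$ for all $G$.

Fix a Dirichlet process $\pi_0$ with a base measure as in ii. The variable $\int e^{\ell(G)-\ell(G^*)}d\pi_0$ has expectation at most $1$. By Lemma 4, it is at least $\exp\{\ell(\hat G)-\ell(G^*)-C\log^3n\}$. Markov's inequality gives $\ell(\hat G)-\ell(G^*)\le C'\log^3n$ with probability at least $1-1/n$. Now apply Theorems 2 and 4. ∎

**Remark.** The distance here is the ordinary Hellinger distance on the whole line, in place of the weighted semimetric of Kleijn and van der Vaart (2006). The distribution $P_0$ may even have finite support.

## 5 Limits of the guarantee

### 5.1 The multivariate case

**Theorem 5** *Consider mixtures of $d$-variate normal distributions with identity covariance and means in $[-M,M]^d$, where $d\ge2$ and $M>0$. Every contamination class $\Gamma$ satisfies $\inf_n\mathcal R_n(\Gamma)>0$.*

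**Discussion.** The obstruction is nonuniqueness of the maximizer, first found by Soloff, Guntuboyina and Sen (2021). For unrestricted means, Wang (2026) shows that it occurs only on a Lebesgue null set of samples. A uniform guarantee must cover those samples too.

**Proof of Theorem 5:** It suffices to find one sample with two distinct maximizers $G_\pm$. Repeat that sample cyclically up to length $n$. The incomplete last block costs a bounded amount of log likelihood, so (27) applies with $t$ independent of $n$. We may take $d=2$, setting any further coordinates to zero.

Soloff, Guntuboyina and Sen (2021, Lemma 2) consider the vertices $x_i$ of an equilateral triangle centered at $0$, with $|x_i|^2=(\log256)/3$ on our scale. They show that both $\delta_0$ and $\frac13\sum\delta_{x_i/2}$ maximize the likelihood over all mixing distributions. Since $|x_i|/2<1$, this settles the case $M\ge1$.

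For $M<1$, take the four observations $(\pm X,0)$, $(0,\pm X)$ with $X$ large. Let $G_+$ and $G_-$ be uniform on the two pairs of opposite corners of the square. Both densities take one common value at all four observations. For either of them, the gradient function $D$ of section 3 is proportional to
$$e^{-|\theta|^2/2}(\cosh X\theta_1+\cosh X\theta_2).$$

Consider a maximizer of $D$ with $\theta_1\ge\theta_2\ge0$. Comparison with a corner gives $\cosh X\theta_1\ge e^{-M^2}\cosh XM$. For large $X$, the derivative in $\theta_1$ is then positive, so $\theta_1=M$. A second comparison gives
$$\cosh X\theta_2\ge(2e^{-M^2/2}-1)\cosh XM,$$
and the constant is positive. In the same way, $\theta_2=M$.

Thus $D$ is largest at the corners, where it equals $1$. By concavity of $\ell$, both $G_+$ and $G_-$ are maximizers. ∎

### 5.2 Unbounded means

Theorem 2 is false if $I$ is replaced by $\mathbb R$. Let $G_\pm$ have density $1\pm\sin t\theta$ with respect to $N(0,\tau^2)$. Put $r=\tau^2/(1+\tau^2)$, and let $\bar p$ be the $N(0,1+\tau^2)$ density. Then
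$$p_{G_\pm}(x)=\bar p(x)\{1\pm e^{-rt^2/2}\sin rtx\}.$$
These densities agree on the lattice of spacing $s=\pi/(rt)$. By Poisson summation,
$$s\sum_jp_G(js)=1+O(e^{-2r^2t^2})$$
as $t\to\infty$, uniformly in $G$.

Choose lattice data whose frequencies approximate the probabilities proportional to $\bar p(js)$ closely enough in Kullback–Leibler divergence. As in Step 3 of Theorem 3, both $G_\pm$ then have average log likelihood within $\varepsilon=Ce^{-2r^2t^2}$ of the maximum. The total variation distance between their densities is of order $\varepsilon^{1/(4r)}$, and $r$ may be arbitrarily close to $1$. So no uniform bound $h\le C\varepsilon^a$ with $a>1/4$ is possible.

## 6 Summary

For univariate normal mixtures with known variance and bounded means, the choice of sample size alone guarantees robust prediction over $\Gamma_A$, for all data. For contamination classes within $\Gamma_A$, the required size exceeds $c^{-2}$ by a factor larger than every power of $\log(1/c)$ and smaller than every positive power of $1/c$. In higher dimensions, no sample size gives arbitrary accuracy for contamination classes.

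Three matters are not settled here. The bounds are asymptotic, and we do not give numerical sample sizes. The lower bound uses contamination, so a class of Dirichlet processes alone may need fewer observations. For unbounded means, we do not know whether Theorem 2 holds with some smaller positive exponent.
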